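\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\K}{\mathsf{K}}
\newcommand{\cK}{\overline{\mathsf{K}}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\A}{\mathcal{A}}

\title{Duty to Warn:\\ A Short Proof of the Corrected Completeness Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao stated a strong completeness theorem for their logic of distributed knowledge and second-order blameworthiness. We give a short proof in which a canonical state simply assigns to each agent a maximal consistent set and a date. The statement needs a correction: if there is at least one agent, the original axioms are incomplete for total games, where every action profile has an outcome. For any set of agents, our construction shows that these axioms are strongly complete for partial games, and that they become strongly complete for total games once the Blamelessness of Truth axiom is added.
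\end{abstract}

\noindent{\bf Keywords:} distributed knowledge; blameworthiness; canonical model; completeness

\section{Introduction}

In 1969, a patient at a University of California clinic told his therapist that he intended to kill Tatiana Tarasoff. Her family was not warned, and that October he carried out the threat. Her parents could have protected her, but it was the University that knew how. Their lawsuit led to the best-known ruling on the duty to warn~\cite{t76}. Naumov and Tao~\cite{nt20} describe such situations by the formula $\B^D_C\phi$, which says that $\phi$ happened although coalition $C$ knew a way for coalition $D$ to prevent it. Their main theorem is the strong completeness of a logical system for this modality and the distributed knowledge modality $\K_C$.

A proof of such a theorem has to solve two problems. The first is that the canonical relation of a coalition need not be the intersection of the canonical relations of its members. The usual remedy is to unravel the canonical model into a tree~\cite{fhv92}. W\'ang and {\AA}gotnes~\cite{wa20} simplify this method by building the tree directly. Trees are also used for know-how~\cite{nt18ai} and in recent work on distributed knowledge~\cite{mls26}. The second problem is that a strategy known to one coalition has to be hidden from others. In~\cite{nt20}, the edges of the tree carry additional marks, each action names a vertex, and a counting argument finds a subtree that no action mentions. The initial states are then obtained as a quotient of the tree. We know of no other completeness proof for this logic.

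We solve both problems with one device. Each agent holds a \emph{record}, consisting of a date and a maximal consistent set. What a coalition knows is read off its latest record. Each action also has a date and can exploit only records that are no later than it. To move to a state that coalition $C$ cannot tell from the current one, we hand everybody outside $C$ the same new record with a sufficiently late date. No paths, subtrees, or quotients are needed. The syntactic work shrinks as well: the five derivations of~\cite[Section~4]{nt20} and the consistency argument that uses them are replaced by Lemma~\ref{avoid} below.

Several ingredients are borrowed. Actions that veto formulae come from~\cite{nt19}. The ideas of tying a veto to the information of a coalition, and of having more labels than agents, come from~\cite{nt20}. Letting the largest number prevail is familiar from the integer games of implementation theory~\cite{m99}. The proof uses no lemma from any of these papers.

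The theorem cannot be proved exactly as printed in~\cite[Theorem~6.18]{nt20}. Games there are \emph{total}: each action profile has an outcome in each initial state. This makes $\neg\B^D_C\top$ valid, but that schema is not derivable if there is at least one agent (Lemma~\ref{gap}). Its first-order version is the Blamelessness of Truth axiom of~\cite{nt18kb}, where its connection with totality is pointed out. One can either drop totality or add the axiom. Theorem~\ref{main} proves strong completeness in both cases, and it determines exactly when the printed conclusion holds. As in~\cite{nt20}, the set of agents, the coalitions, and the set of premises may be infinite, and coalitions may be empty.

Sections~\ref{syntax} and~\ref{axioms} recall the logic. Section~\ref{derivations} contains two syntactic lemmas. Section~\ref{soundness} treats soundness and the missing axiom. Section~\ref{completeness} proves completeness, and Section~\ref{conclusion} sums up.

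\section{Syntax and Semantics}\label{syntax}

The definitions in this section are those of~\cite{nt20}, except that totality is stated separately. Fix a nonempty set of propositional variables and a set $\A$ of agents. Subsets of $\A$ are called coalitions. The set $\Phi$ of formulae is generated by
\[
\phi ::= p\mid\neg\phi\mid\phi\to\phi\mid\K_C\phi\mid\B^D_C\phi\qquad(C,D\subseteq\A).
\]
The symbols $\bot,\top,\wedge,\vee$ are the usual abbreviations, and $\cK_C$ stands for $\neg\K_C\neg$. Disjunctions associate to the left, and the empty disjunction is $\bot$.

\begin{definition}\label{game}
A \emph{partial game} $(I,\{\sim_a\}_{a\in\A},\Delta,\Omega,P,\pi)$ consists of
\begin{enumerate}
\item a set $I$ of initial states, with an equivalence relation $\sim_a$ on it for each agent $a$,
\item a set $\Delta$ of actions and a set $\Omega$ of outcomes,
\item a set $P\subseteq I\times\Delta^\A\times\Omega$ of plays, with a subset $\pi(p)\subseteq P$ for each variable $p$.
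\end{enumerate}
It is \emph{total} if for all $\alpha\in I$ and $\delta\in\Delta^\A$ there is $\omega\in\Omega$ with $(\alpha,\delta,\omega)\in P$.
\end{definition}

The games of~\cite{nt20} are precisely the total games. Elements of $\Delta^D$ are called profiles of $D$. The notation $s=_D\delta$ means that $s$ and $\delta$ agree on $D$, and $\alpha\sim_C\alpha'$ means that $\alpha\sim_a\alpha'$ for all $a\in C$. In particular, $\sim_\varnothing$ relates any two initial states.

\begin{definition}\label{sat}
A play satisfies $p$ if it belongs to $\pi(p)$. The connectives $\neg$ and $\to$ are classical, and
\begin{enumerate}
\item $(\alpha,\delta,\omega)\Vdash\K_C\phi$ if $\phi$ holds at all plays $(\alpha',\delta',\omega')$ with $\alpha\sim_C\alpha'$,
\item $(\alpha,\delta,\omega)\Vdash\B^D_C\phi$ if $(\alpha,\delta,\omega)\Vdash\phi$ and, for some $s\in\Delta^D$, formula $\phi$ fails at all plays $(\alpha',\delta',\omega')$ with $\alpha\sim_C\alpha'$ and $s=_D\delta'$.
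\end{enumerate}
\end{definition}

\section{Axioms}\label{axioms}

The system of~\cite{nt20} consists of the propositional tautologies, the rules Modus Ponens and Necessitation (from $\phi$ infer $\K_C\phi$), and eight groups of axioms:
\begin{enumerate}
\item Truth: $\K_C\phi\to\phi$ and $\B^D_C\phi\to\phi$,
\item Distributivity: $\K_C(\phi\to\psi)\to(\K_C\phi\to\K_C\psi)$,
\item Negative Introspection: $\neg\K_C\phi\to\K_C\neg\K_C\phi$,
\item Monotonicity: $\K_C\phi\to\K_E\phi$ and $\B^D_C\phi\to\B^F_E\phi$, for $C\subseteq E$ and $D\subseteq F$,
\item None to Act: $\neg\B^\varnothing_C\phi$,
\item Joint Responsibility: $\cK_C\B^D_C\phi\wedge\cK_E\B^F_E\psi\to(\phi\vee\psi\to\B^{D\cup F}_{C\cup E}(\phi\vee\psi))$, for $D\cap F=\varnothing$,
\item Strict Conditional: $\K_C(\phi\to\psi)\to(\B^D_C\psi\to(\phi\to\B^D_C\phi))$,
\item Introspection of Blameworthiness: $\B^D_C\phi\to\K_C(\phi\to\B^D_C\phi)$.
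\end{enumerate}
The notation $\Gamma\vdash\phi$ means that $\phi$ follows from $\Gamma$ and the theorems of the system by Modus Ponens alone. Hence the deduction theorem, Lindenbaum's lemma, and the Boolean properties of maximal consistent sets hold as in propositional logic. We use them freely.

The relation $\vdash^+$ is defined in the same way for the system with one more axiom, adapted from~\cite{nt18kb}:
\begin{enumerate}
\item[9.] Blamelessness of Truth: $\neg\B^D_C\top$.
\end{enumerate}
Let $\tau$ be the formula $\K_\varnothing\neg\B^\A_\A\top$. Then $\vdash^+\tau$ by Necessitation. Throughout the paper, consistency refers to the original relation $\vdash$.

\section{Auxiliary Derivations}\label{derivations}

The letters $X,Y,Z$ denote maximal consistent sets. Put $\K_C^{-1}X=\{\psi\mid\K_C\psi\in X\}$, and write $X\equiv_C Y$ if $\K_C^{-1}X\subseteq Y$. The first lemma collects standard facts about S5.

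\begin{lemma}\label{s5}
\textup{(a)} If $\K_C^{-1}X\vdash\psi$, then $\K_C\psi\in X$.
\textup{(b)} Each $\equiv_C$ is an equivalence relation, and $X\equiv_C Y$ implies $X\equiv_E Y$ for all $E\subseteq C$.
\end{lemma}
\begin{proof}
(a) The set $\K_C^{-1}X$ contains all theorems by Necessitation. It is closed under Modus Ponens by Distributivity.

(b) The relation is reflexive by Truth. Suppose $X\equiv_C Y$ and $X\equiv_C Z$. If $\psi\notin Z$, then $\K_C\psi\notin X$, so $\K_C\neg\K_C\psi\in X$ by Negative Introspection, so $\K_C\psi\notin Y$. Hence $Y\equiv_C Z$. Being reflexive and Euclidean, $\equiv_C$ is an equivalence relation. Finally, $\K_E^{-1}X\subseteq\K_C^{-1}X$ by Monotonicity.
\end{proof}

The next lemma takes the place of the consistency claim in~\cite[Lemma~6.13]{nt20}. Only one knowing coalition occurs in it. Also, by listing a true disjunct first, we can apply Joint Responsibility repeatedly without distinguishing cases.

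\begin{lemma}\label{avoid}
Let $\phi\in X$ and $\B^D_C\phi\notin X$. For any pairwise disjoint sets $F_j\subseteq D$ and any formulae $\chi_j$, where $j$ ranges over a set $J$, there is $Y$ such that $X\equiv_C Y$, $\phi\in Y$, and $\B^{F_j}_C\chi_j\notin Y$ for all $j\in J$.
\end{lemma}
\begin{proof}
Write $\theta_j$ for $\B^{F_j}_C\chi_j$. It is enough to show that $\K_C^{-1}X\cup\{\phi\}\cup\{\neg\theta_j\mid j\in J\}$ is consistent. If it is not, then for finitely many distinct indices, which we call $1,\dots,n$,
\begin{equation}\label{cover}
\K_C^{-1}X\vdash\phi\to\theta_1\vee\dots\vee\theta_n.
\end{equation}
Any index with $\neg\theta_j\in\K_C^{-1}X$ can be omitted, so we may assume that $\cK_C\theta_j\in X$ for all $j\le n$. Since $\K_C^{-1}X\subseteq X$ and $\phi\in X$, the disjunction in~\eqref{cover} belongs to $X$. Thus $n\ge1$ and, after renumbering, $\theta_1\in X$.

Put $\sigma_k=\chi_1\vee\dots\vee\chi_k$ and $G_k=F_1\cup\dots\cup F_k$. We show by induction that $\B^{G_k}_C\sigma_k\in X$ for $1\le k\le n$. For $k=1$ this formula is $\theta_1$. If $\B^{G_k}_C\sigma_k\in X$ and $k<n$, then $X$ contains $\cK_C\B^{G_k}_C\sigma_k$ and $\sigma_k\vee\chi_{k+1}$ by the two Truth axioms. It also contains $\cK_C\theta_{k+1}$, and $G_k\cap F_{k+1}=\varnothing$. So $\B^{G_{k+1}}_C\sigma_{k+1}\in X$ by Joint Responsibility.

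Now $\B^D_C\sigma_n\in X$ by Monotonicity. Also, $\K_C(\phi\to\sigma_n)\in X$ by~\eqref{cover}, the Truth axioms $\theta_j\to\chi_j$, and Lemma~\ref{s5}(a). As $\phi\in X$, Strict Conditional gives $\B^D_C\phi\in X$, a contradiction.
\end{proof}

\section{Soundness}\label{soundness}

This section explains why the theorem has to be corrected. The completeness proof does not depend on it. We first check that the soundness argument of~\cite{nt20} does not need totality.

\begin{lemma}\label{sound}
If $\Gamma\vdash\phi$, then every play of a partial game that satisfies all of $\Gamma$ satisfies $\phi$.
\end{lemma}
\begin{proof}
Both rules preserve truth at all plays of a game. The axioms for $\K$ hold because the relations $\sim_C$ are equivalence relations that shrink as $C$ grows. Truth for $\B$ is immediate.

Say that $s\in\Delta^D$ \emph{prevents $\phi$ for $C$ at $\alpha$} if $\phi$ fails at all plays $(\alpha',\delta',\omega')$ with $\alpha\sim_C\alpha'$ and $s=_D\delta'$. This property depends only on the $\sim_C$-class of $\alpha$, which gives Introspection of Blameworthiness. It survives enlarging $C$ and extending $s$ by the actions of the current play, which gives Monotonicity. The empty profile agrees with the current play, which gives None to Act. If $\K_C(\phi\to\psi)$ holds, then a profile that prevents $\psi$ for $C$ also prevents $\phi$ for $C$, which gives Strict Conditional. Finally, the premises of Joint Responsibility supply a profile of $D$ that prevents $\phi$ for $C$ and a profile of $F$ that prevents $\psi$ for $E$, both at the current state. Their union prevents $\phi\vee\psi$ for $C\cup E$.
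\end{proof}

\begin{lemma}\label{gap}
The formulae $\neg\B^D_C\top$ and $\tau$ hold at every play of every total game. However, if $\A\ne\varnothing$, then $\nvdash\neg\B^\A_\A\top$.
\end{lemma}
\begin{proof}
Let $(\alpha,\delta,\omega)$ be a play of a total game and let $s\in\Delta^D$. Extend $s$ to $\delta'\in\Delta^\A$ using $\delta$ outside $D$. By totality there is a play $(\alpha,\delta',\omega')$, and $\top$ holds there. So no profile prevents $\top$, which proves the first assertion.

For the second, take a partial game with one initial state, one outcome, actions $0$ and $1$, and a single play, in which all agents choose $0$. No play agrees with the profile in which all agents choose $1$. Hence $\B^\A_\A\top$ holds at the only play, and Lemma~\ref{sound} applies.
\end{proof}

Thus $\vdash^+$ is sound for total games, while $\vdash$ is incomplete for them when $\A\neq\varnothing$. The gap in~\cite{nt20} lies in Lemma~6.15, which asserts that the canonical game is total. Its proof finds a play for some profile, rather than for the given one.

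\section{Completeness}\label{completeness}

Let $T$ be the set of natural numbers if $\A$ is finite, and the successor cardinal $|\A|^+$ otherwise. We call its elements \emph{dates}. All we need is that $T$ is linearly ordered and that every subset which is finite or has cardinality at most $|\A|$ has a strict upper bound. For infinite $\A$, this is the regularity of successor cardinals.

Fix a maximal consistent set $X_0$. The next three definitions specify a partial game $G(X_0)$.

\begin{definition}\label{outcomes}
The set $\Omega$ consists of all maximal consistent sets $X$ with $X_0\equiv_\varnothing X$.
\end{definition}

By Lemma~\ref{s5}(b), if $X\in\Omega$ and $X\equiv_C Y$, then $Y\in\Omega$. A \emph{record} is a pair $(t,Z)\in T\times\Omega$. If a function $\alpha$ assigns a record to each agent, then $\alpha[t]$ denotes the set of agents whose records have date at most $t$. An outcome $X$ \emph{fits} $\alpha$ if
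\[
X\equiv_{\alpha[t]}Z\quad\text{for every value $(t,Z)$ of $\alpha$.}
\]
Informally, the world was described by $Z$ at date $t$, and the agents who have received no later record cannot detect any change since then, even jointly.

\begin{definition}\label{states}
The set $I$ consists of all functions $\alpha:\A\to T\times\Omega$ that take finitely many values and that some outcome fits. We put $\alpha\sim_a\alpha'$ if $\alpha(a)=\alpha'(a)$.
\end{definition}

An action is a veto of a formula together with a date. For a profile $s$, we denote by $s^{-1}(\chi,t)$ the set of agents to whom $s$ assigns the action $(\chi,t)$.

\begin{definition}\label{plays}
Let $\Delta=\Phi\times T$. A triple $(\alpha,\delta,X)\in I\times\Delta^\A\times\Omega$ is a play if $X$ fits $\alpha$ and
\begin{equation}\label{veto}
\B^{\delta^{-1}(\chi,t)}_{\alpha[t]}\chi\notin X\quad\text{for every }(\chi,t)\in\Delta.
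\end{equation}
This play belongs to $\pi(p)$ if $p\in X$.
\end{definition}

\begin{lemma}\label{latest}
If $(\alpha,\delta,X)$ and $(\alpha',\delta',Y)$ are plays and $\alpha\sim_C\alpha'$, then $X\equiv_C Y$.
\end{lemma}
\begin{proof}
If $C=\varnothing$, then $X\equiv_C X_0\equiv_C Y$. Otherwise, among the finitely many records that $\alpha$ assigns to members of $C$, choose one with the latest date, say $(t,Z)$. Since $\alpha$ and $\alpha'$ agree on $C$, this record is a value of both, and $C\subseteq\alpha[t]\cap\alpha'[t]$. As $X$ fits $\alpha$ and $Y$ fits $\alpha'$, Lemma~\ref{s5}(b) gives $X\equiv_C Z\equiv_C Y$.
\end{proof}

Every play needed in the proof comes from the following lemma.

\begin{lemma}\label{update}
Let $X$ fit $\alpha\in I$, let $X\equiv_C Y$, and let $s\in\Delta^D$ be such that
\begin{equation}\label{safe}
\B^{s^{-1}(\chi,t)}_C\chi\notin Y\quad\text{for every }(\chi,t)\in\Delta.
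\end{equation}
Then there is a play $(\alpha',\delta',Y)$ with $\alpha\sim_C\alpha'$ and $s=_D\delta'$.
\end{lemma}
\begin{proof}
Choose a date $u$ strictly later than all dates that occur in $\alpha$ or in $s$, and put
\[
\alpha'(a)=\begin{cases}\alpha(a)&\text{if }a\in C,\\(u,Y)&\text{otherwise,}\end{cases}
\qquad
\delta'(a)=\begin{cases}s(a)&\text{if }a\in D,\\(\bot,u)&\text{otherwise.}\end{cases}
\]
Then $\alpha'$ takes finitely many values, and $\alpha'[t]=C\cap\alpha[t]$ for all $t<u$.

We check that $Y$ fits $\alpha'$. For the value $(u,Y)$ the condition holds by reflexivity. Any other value $(t,Z)$ of $\alpha'$ is a value of $\alpha$. So $t<u$ and $Y\equiv_C X\equiv_{\alpha[t]}Z$, whence $Y\equiv_{\alpha'[t]}Z$ by Lemma~\ref{s5}(b). In particular, $\alpha'\in I$.

It remains to check~\eqref{veto} for $(\alpha',\delta',Y)$. If $t<u$, then $(\delta')^{-1}(\chi,t)=s^{-1}(\chi,t)$ and $\alpha'[t]\subseteq C$, so the condition follows from~\eqref{safe} and Monotonicity. If $t\ge u$, then either $\chi$ is $\bot$ or no agent chooses $(\chi,t)$. The condition then follows from Truth or from None to Act, respectively.
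\end{proof}

Note that~\eqref{safe} always holds when $D=\varnothing$, by None to Act.

\begin{lemma}\label{counter}
Let $X$ fit $\alpha\in I$, let $\phi\in X$, and let $\B^D_C\phi\notin X$. For every $s\in\Delta^D$ there is a play $(\alpha',\delta',Y)$ with $\alpha\sim_C\alpha'$, $s=_D\delta'$, and $\phi\in Y$.
\end{lemma}
\begin{proof}
The sets $s^{-1}(\chi,t)$, for $(\chi,t)\in\Delta$, are pairwise disjoint subsets of $D$. So Lemma~\ref{avoid} gives a set $Y$ such that $X\equiv_C Y$, $\phi\in Y$, and~\eqref{safe} holds. Apply Lemma~\ref{update}.
\end{proof}

\begin{lemma}\label{truth}
For every formula $\phi$ and every play, $(\alpha,\delta,X)\Vdash\phi$ iff $\phi\in X$.
\end{lemma}
\begin{proof}
We use induction on $\phi$, for all plays at once. Variables and Boolean connectives are immediate. In the four cases below, the induction hypothesis says that $\psi$ holds at a play exactly when it belongs to the outcome of that play.

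\smallskip\noindent{\bf Case I:} $\K_C\psi\in X$. By Lemma~\ref{latest}, $\psi\in Y$ for every play $(\alpha',\delta',Y)$ with $\alpha\sim_C\alpha'$. So $\K_C\psi$ holds.

\smallskip\noindent{\bf Case II:} $\K_C\psi\notin X$. By Lemma~\ref{s5}(a), the set $\K_C^{-1}X\cup\{\neg\psi\}$ is consistent. Extend it to a maximal consistent set $Y$. Lemma~\ref{update} with $D=\varnothing$ gives a play $(\alpha',\delta',Y)$ with $\alpha\sim_C\alpha'$. So $\K_C\psi$ fails.

\smallskip\noindent{\bf Case III:} $\B^D_C\psi\in X$. Then $\psi\in X$ by Truth. Choose a date $t$ later than all dates in $\alpha$, and let $s$ assign $(\psi,t)$ to every member of $D$. Consider a play $(\alpha',\delta',Y)$ with $\alpha\sim_C\alpha'$ and $s=_D\delta'$. We have $C\subseteq\alpha'[t]$ and $D\subseteq(\delta')^{-1}(\psi,t)$, so $\B^D_C\psi\notin Y$ by~\eqref{veto} and Monotonicity. On the other hand, $(\psi\to\B^D_C\psi)\in Y$ by Introspection of Blameworthiness and Lemma~\ref{latest}. Hence $\psi\notin Y$. So $\B^D_C\psi$ holds.

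\smallskip\noindent{\bf Case IV:} $\B^D_C\psi\notin X$. If $\psi\notin X$, then $\psi$ fails at the current play. If $\psi\in X$, then by Lemma~\ref{counter} no profile $s\in\Delta^D$ meets the requirement of Definition~\ref{sat}. Either way, $\B^D_C\psi$ fails.
\end{proof}

\begin{theorem}[strong completeness]\label{main}
Let $\A$ be any set of agents, $\Gamma\subseteq\Phi$, and $\phi\in\Phi$.
\begin{enumerate}
\item If $\Gamma\nvdash\phi$, then some play of a partial game satisfies every formula of $\Gamma$ but not $\phi$.
\item If $\Gamma\cup\{\tau\}\nvdash\phi$, and in particular if $\Gamma\nvdash^+\phi$, then some play of a total game does so.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Extend $\Gamma\cup\{\neg\phi\}$ to a maximal consistent set $X_0$ and consider $G(X_0)$. For any date $t$, the outcome $X_0$ fits the function that assigns $(t,X_0)$ to every agent. So Lemma~\ref{update}, with $X=Y=X_0$ and $C=D=\varnothing$, gives a play with outcome $X_0$. By Lemma~\ref{truth}, this play is as required.

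(2) Since $\vdash^+\tau$, the condition $\Gamma\nvdash^+\phi$ implies $\Gamma\cup\{\tau\}\nvdash\phi$. Under the latter condition we can choose $X_0$ in part~(1) to contain $\tau$. We show that $G(X_0)$ is then total. Let $\alpha\in I$ and $\delta\in\Delta^\A$, and take an outcome $X$ that fits $\alpha$. Then $\top\in X$, and $\B^\A_\A\top\notin X$ because $\tau\in X_0$ and $X_0\equiv_\varnothing X$. Lemma~\ref{counter} gives a play $(\alpha',\delta',Y)$ with $\alpha\sim_\A\alpha'$ and $\delta=_\A\delta'$. These two conditions say that $\alpha'=\alpha$ and $\delta'=\delta$.
\end{proof}

By Lemmas~\ref{sound} and~\ref{gap}, the converses of both parts hold as well. In particular, the total countermodel promised in~\cite{nt20} exists if and only if $\Gamma\cup\{\tau\}\nvdash\phi$, so the hypothesis of part~(2) cannot be weakened.

\section{Conclusion}\label{conclusion}

The axioms of Naumov and Tao are sound and strongly complete for partial games. With Blamelessness of Truth added, they are sound and strongly complete for total games. Both results come from one canonical game, in which the latest record of a coalition determines its knowledge (Lemma~\ref{latest}) and a fresh date produces every required play (Lemma~\ref{update}).

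\end{document}
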